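# A Short Convergence Proof for the Preconditioned Lanczos Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morgan and Scott proved that the outer iteration of their preconditioned Lanczos algorithm for a real symmetric matrix converges to an eigenvalue at an asymptotically quadratic rate, provided that the positive definite preconditioners and their inverses are uniformly bounded. Both conclusions are deduced here from one elementary inequality. Exact arithmetic is assumed, as in the original. Only the condition numbers of the preconditioners need to be bounded, and the quadratic estimate holds at every outer step with an explicit constant.

**Key words.** symmetric eigenvalue problem, Lanczos, preconditioning, quadratic convergence

**AMS subject classifications.** 65F15, 15A18

## 1. Introduction

We study the convergence of the preconditioned Lanczos (PL) algorithm of Morgan and Scott [8], which computes an eigenvalue of a real symmetric matrix $A$ without factoring it. Each outer step shifts $A$ by the current Rayleigh quotient $\rho_k$, preconditions the result, and runs the Lanczos iteration until a loose stopping test is met. The main result of [8], Theorems 1 and 2 there, assumes that the preconditioners and their inverses are uniformly bounded. It says that $\rho_k$ tends to an eigenvalue of $A$ at an asymptotically quadratic rate. This note gives a simpler proof.

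The rest of this section reviews earlier work. Section 2 states the algorithm, and Section 3 contains the whole proof. Section 4 has two examples that show the limits of the theorems.

The PL algorithm grew out of Scott's inner-outer iteration [10] and Davidson's method [3]. Knyazev [6], [7] estimated the convergence rate of preconditioned iterations of this type in terms of the polynomial applied in the inner loop. Golub and Ye [4] analyzed a related method in which the Rayleigh–Ritz procedure is applied to the original problem; see [2] for a recent extension. A succinct proof of a sharp linear rate is known for a fixed-step method with a sufficiently accurate preconditioner [1]. These results have different hypotheses and conclusions from those of [8]. For the PL algorithm with its stopping test, the simplest earlier proof that we know is the original one.

That proof treats the two conclusions separately. For convergence, it uses Cauchy's interlace theorem to show that $\rho_k$ is monotone. It then uses the residual bound for Ritz values to locate a small eigenvalue of each preconditioned matrix, and passes through the inverses of these matrices to the resolvent of $A$. For the rate, it estimates the residual of the new iterate, using the minimal residual property of the Rayleigh quotient, and applies the Kato–Temple inequality with a gap that depends on $k$.

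The simplification comes from shifting $A$ by the limit $\lambda$ of the $\rho_k$ *before* $\lambda$ is known to be an eigenvalue. The stopping test shows that the fixed matrix $H=A-\lambda I$ maps the next normalized iterate to a vector of length $O(\rho_k-\lambda)$. So $H$ is singular, and the square of the same estimate gives the quadratic rate.

## 2. The PL algorithm

The algorithm below is that of [8]. Norms are Euclidean or spectral, and arithmetic is exact.

**The PL algorithm.** Start from $x_0\ne0$, and write $\rho_k=x_k^TAx_k/x_k^Tx_k$. For $k=0,1,2,\dots$:

1. Select a symmetric positive definite preconditioner $M_k=L_kL_k^T$.
2. Put $W_k=L_k^{-1}(A-\rho_kI)L_k^{-T}$.
3. Apply the Lanczos iteration to $W_k$, starting from $L_k^Tx_k$. Stop once the least Ritz value $\theta_k$ and its unit Ritz vector $y_k$ satisfy $\|W_ky_k-\theta_ky_k\|<-\theta_k$.
4. Put $x_{k+1}=L_k^{-T}y_k$.

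Step 3 terminates unless $x_k$ is already an eigenvector of $A$. Indeed, if it is not, then $q=L_k^Tx_k$ satisfies $q^TW_kq=0$ and $W_kq\neq0$. Hence $W_k$ is not positive semidefinite on the invariant subspace generated by $q$. Once the Krylov subspace fills this subspace, the least Ritz value is negative and its residual is zero.

If $x_k$ is an eigenvector, the problem is solved. To avoid a separate case, we then set $y_k=q/\|q\|$ and $\theta_k=0$, so that the Rayleigh quotient stays constant from that step on. In all cases,

$$
\|y_k\|=1,\qquad \theta_k=y_k^TW_ky_k,\qquad \|W_ky_k-\theta_ky_k\|\le-\theta_k. \tag{1}
$$

The proof uses nothing else about the inner loop.

## 3. Convergence of PL

The hypothesis below holds in particular when $M_k$ and $M_k^{-1}$ are uniformly bounded, so the next two theorems contain those of [8]. We begin with convergence.

**Theorem 1.** *Suppose that $\|M_k\|\,\|M_k^{-1}\|\le\kappa$ for all $k$. Then $\rho_k$ is nonincreasing and converges to an eigenvalue $\lambda$ of $A$.*

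*Proof.* By (1), $\theta_k\le0$ and

$$
\theta_k=x_{k+1}^T(A-\rho_kI)x_{k+1}=(\rho_{k+1}-\rho_k)\|x_{k+1}\|^2 .
$$

So $\rho_k$ is nonincreasing. Since $\rho_k\ge-\|A\|$, it has a limit $\lambda$. Put $\varepsilon_k=\rho_k-\lambda$ and $H=A-\lambda I$. By (1), the triangle inequality, and $\rho_k-\rho_{k+1}\le\varepsilon_k$,

$$
\|W_ky_k\|\le 2|\theta_k|\le2\varepsilon_k\|x_{k+1}\|^2 .
$$

Steps 2 and 4 give $Hx_{k+1}=\varepsilon_kx_{k+1}+L_kW_ky_k$. Also $\|L_k\|\,\|x_{k+1}\|\le\|L_k\|\,\|L_k^{-T}\|\le\sqrt\kappa$. Therefore

$$
\|Hx_{k+1}\|\le(1+2\sqrt\kappa)\,\varepsilon_k\,\|x_{k+1}\|. \tag{2}
$$

Since $\varepsilon_k\to0$ and $x_{k+1}\ne0$, the matrix $H$ is singular. □

The rate is obtained by squaring (2).

**Theorem 2.** *Under the hypothesis of Theorem 1, let $\gamma>0$ be such that $A$ has no eigenvalue in $(\lambda,\lambda+\gamma)$. Then for every $k\ge0$,*

$$
0\le\rho_{k+1}-\lambda\le\frac{(1+2\sqrt\kappa)^2}{\gamma}\,(\rho_k-\lambda)^2 .
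$$

*Proof.* Each eigenvalue $d$ of the symmetric matrix $H$ has $d\le0$ or $d\ge\gamma$, and so $\gamma d\le d^2$. Thus, with $u=x_{k+1}/\|x_{k+1}\|$,

$$
\gamma\,\varepsilon_{k+1}=\gamma\,u^THu\le u^TH^2u=\|Hu\|^2\le(1+2\sqrt\kappa)^2\varepsilon_k^2 .\qquad\square
$$

Such a $\gamma$ always exists because the spectrum is finite. As in [8], the eigenvalue $\lambda$ may be multiple, and it is not asserted to be the smallest.

The identity for $\theta_k$ and the estimate of $L_kW_ky_k$ by the triangle inequality are due to Morgan and Scott [8, (1) and (3)], who use the latter only for the rate. The positivity of $H^2-\gamma H$ is the classical observation behind the bounds of Temple [11] and Kato [5]. The contribution here is to obtain both theorems from the single estimate (2) at the limiting shift. This removes the spectral analysis of $W_k$ and of the Lanczos tridiagonal matrix, the minimal residual property, and the varying gap. It also removes the need for a lower bound on $\|x_{k+1}\|$.

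## 4. Examples

The examples are not needed for the proof. In both, $A=\mathrm{Diag}(0,\gamma)$ with $\gamma>0$.

Suppose that $0<\rho_k<\gamma$. The first Lanczos step has Ritz value zero and fails the test, and the second step is exact. Since $\det W_k<0$, exactly one eigenvalue of $W_k$ is negative. So $x_{k+1}$ is, up to scale, the only nonzero solution of

$$
(A-\rho_kI)x=\theta M_kx\quad\text{with }\theta<0. \tag{3}
$$

*Example 1.* This example shows that the order of convergence can be exactly two. Take $0<\rho_0<\gamma$, fix $s>0$, and let

$$
M_k=\begin{pmatrix}1&s\\ s&1+2s^2\end{pmatrix}\quad\text{for all }k.
$$

The trace is $2(1+s^2)$ and the determinant is $1+s^2$, so the condition number $\kappa$ satisfies $s^2=(\kappa-1)^2/(4\kappa)$.

Assume that $0<\rho_k<\gamma$. Because $\rho_{k+1}<\gamma$, the vector $x_{k+1}$ is a multiple of some $(1,t_k)^T$, and $\rho_{k+1}=\gamma t_k^2/(1+t_k^2)$. Eliminating $\theta$ from (3) gives

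$$
(\gamma-\rho_k)\,t_k\,(1+st_k)=-\rho_k\bigl(s+(1+2s^2)t_k\bigr).
$$

Hence $t_k\ne0$, and by induction $0<\rho_k<\gamma$ for all $k$. By Theorem 1, $\rho_k\to0$, and so $t_k\to0$. The last equation now gives $t_k/\rho_k\to-s/\gamma$, and therefore

$$
\lim_{k\to\infty}\frac{\rho_{k+1}}{\rho_k^2}=\frac{s^2}{\gamma}=\frac{(\kappa-1)^2}{4\kappa\gamma}.
$$

The constant in Theorem 2 is at most $9\kappa/\gamma$. For large $\kappa$ it is thus best possible up to an absolute factor.

*Example 2.* Here we show that the bound on the condition numbers cannot simply be omitted. Choose any sequence $\gamma>\sigma_0>\sigma_1>\cdots>0$ and unit vectors $v_k$ with $v_k^TAv_k=\sigma_k$. Let $x_0=v_0$ and $g_k=(\sigma_kI-A)v_{k+1}$, so that $g_k^Tv_{k+1}=\sigma_k-\sigma_{k+1}>0$. Define

$$
M_k=\bigl(I-v_{k+1}v_{k+1}^T\bigr)+\frac{g_kg_k^T}{g_k^Tv_{k+1}},
$$

which is the BFGS update of the identity [9]. Both summands are positive semidefinite. The quadratic form of the first vanishes only along $v_{k+1}$, where that of the second is positive. So $M_k$ is positive definite.

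Since $M_kv_{k+1}=g_k$, the vector $v_{k+1}$ solves (3) with $\theta=-1$ whenever $\rho_k=\sigma_k$. By induction, $\rho_k=\sigma_k$ for all $k$. With unrestricted positive definite preconditioners, the Rayleigh quotients can therefore converge arbitrarily slowly, or to a number that is not an eigenvalue.

## 5. Conclusion

When the preconditioners have bounded condition numbers, the stopping test of the PL algorithm bounds the residual at the limiting shift by a multiple of the current eigenvalue error. This one inequality shows that the limit is an eigenvalue and that convergence is quadratic. Since only (1) is used, the same proof applies in exact arithmetic to any other inner solver whose output satisfies (1). The argument concerns the outer loop only and does not estimate the work done in the inner loop.
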